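# FAST LEARNING AUTOMATA WITHOUT AN ESTIMATE VECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimator algorithms keep a running estimate of the reward probability of each of their $r$ actions. Discretizing the action probabilities leaves this estimate vector in place, so the memory still grows at least linearly with $r$. This paper shows that the vector is not needed for speed. We consider stationary environments with binary responses and a unique best action. Let $h_i$ be the gaps between the best reward probability and the others, let $h$ be the least gap, and put $H=\sum h_i^{-2}$. For every $\delta\le 1/4$ we construct an automaton which errs with probability at most $\delta$, uses $O(\log rt)$ bits during its first $t$ iterations, and has mean convergence time
$$O\big(H(\ln(1/\delta)+\mathrm{Ent})+h^{-2}\ln\ln(16/h)\big),$$
where Ent is the gap entropy of the environment. This is the bound which was recently established for algorithms with unlimited memory. If a lower bound $h_0\le1/2$ on $h$ is given, the automaton can be made finite. Its number of bits is then within a constant factor of the number needed by any equally accurate automaton, however slow. A second automaton with logarithmic memory attains the optimal leading constant as $\delta\to0$, in every fixed environment with reward probabilities in $(0,1)$.

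## I. INTRODUCTION

### 1.1 Learning Automata and Their Memory

A learning automaton repeatedly chooses one of $r$ actions and is rewarded or penalized at random. Its task is to settle on the action most likely to be rewarded. The automata of Tsetlin [16] had finitely many states. The estimator algorithms of Thathachar and Sastry [15] gave up this economy. They count the trials and rewards of every action, and in simulations they converge much faster than their predecessors.

Lanctôt and Oommen [12] confined the action probabilities of these algorithms to a finite grid, and argued that discrete schemes save both time and storage. Their discretization, however, stops halfway. The $2r$ unbounded counters remain, and it is these counters which [12] credits with the speed. Even if they were truncated, the number of states would be exponential in $r$.

We ask whether the whole automaton can be discretized, with only polynomially many states and without a loss of speed. We shall show that it can.

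### 1.2 Definitions of Learning Criteria

**Definition I.1** An *environment* is a vector $\mathbf D=(d_1,\dots,d_r)\in[0,1]^r$, $r\ge2$, with a unique maximal component $d_b$. Each choice of action $i$ is rewarded with probability $d_i$, independently of the past.

**Definition I.2** An *automaton* has a countable set of states and an initial state. Each halting state names an action, which is used forever after. Each other state specifies a probability vector from which the next action is drawn. The distribution of the next state depends only on the present state, the action and the response.

There is no external clock, so everything that the automaton remembers is charged to its state. We write $T$ for the number of iterations before it halts.

**Definition I.3** An automaton is *$\delta$-accurate* in $\mathbf D$ if it halts with probability one, and names an action other than $b$ with probability at most $\delta$.

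Automata which are $\delta$-accurate in all environments form, as $\delta\to0$, an $\varepsilon$-optimal family. Throughout, $0<\delta\le1/4$.

**Definition I.4** For $i\ne b$ let $h_i=d_b-d_i$, and let $h=\min h_i$. For $\nu\ge1$ let $H_\nu$ be the sum of $h_i^{-2}$ over the actions with $2^{-\nu}<h_i\le2^{1-\nu}$. Put
$$H=\sum_\nu H_\nu,\qquad \mathrm{Ent}=\sum_{\nu:\,H_\nu>0}\frac{H_\nu}{H}\ln\frac H{H_\nu},\qquad F=H(1+\mathrm{Ent})+h^{-2}\ln\ln\frac{16}h .$$

Observe that $F\ge H\ge\max(r/2,\,h^{-2})$ and $\mathrm{Ent}\le\ln r$. The letter $C$ denotes absolute constants, which may change from line to line.

The central result is Theorem 4.1. It gives an automaton which is $\delta$-accurate in every environment, satisfies $\mathbf E[T]\le C(H\ln(1/\delta)+F)$, and can reach at most $(rt)^C$ states in $t$ iterations. Section V treats finite automata and the leading constant.

## II. SPEED AND MEMORY

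### II.1 Existing Results

Without a restriction on memory, the speed of learning is well understood. Garivier and Kaufmann [8] found the optimal coefficient of $\ln(1/\delta)$ as $\delta\to0$.

For fixed $\delta$ and Gaussian responses, Chen and Li [3] made a conjecture in two parts. First, every accurate algorithm needs mean time of order $H(\ln(1/\delta)+\mathrm{Ent})$ in every environment, on average over the labellings of the actions. Second, one algorithm attains this time apart from an additive term of order $h^{-2}\ln\ln(1/h)$. Such a term cannot be avoided in all environments, even with two actions [6]. Chen, Li and Qiao [4] came close to this bound, and Aronow, Kallus and Lopatto [1] resolved the conjecture in 2026; see also [17]. Memory plays no part in the conjecture.

Table 1 lists the closest results which do concern memory. A register is an integer with logarithmically many bits.

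**Table 1. Schemes with Restricted Memory**

| Scheme | Memory | Guarantee |
|---|---|---|
| Assadi and Wang [2] | $O(1)$ registers | Time $O(rh^{-2}\ln(1/\delta))$, with $h$ known |
| Liau et al. [13] | $O(1)$ registers | Regret with an extra factor of order $\ln(1/h)$ |
| Jin et al. [9] | One stored action, and the set of survivors | Time near the bound of [11], which has a $\ln\ln$ factor on every gap |
| Theorem 4.1 | $O(1)$ registers | Mean time $O(H\ln(1/\delta)+F)$, with nothing known about the gaps |

We know of no earlier scheme which attains the bound of [11], let alone that of [1], with $o(r)$ bits.

### II.2 Motivation for the Construction

A small automaton cannot remember which actions it has discarded. If it repeats its comparisons at finer and finer precision, as in [13], it pays for the poor actions about $\ln(1/h)$ times. If it starts at a fine precision, it wastes its time separating poor actions from one another. For example, let one gap be $r^{-1/4}$ and the others $1/2$. These two methods take time of order $r\ln r$ and $r^{3/2}$, whereas $F=O(r)$.

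Our automaton remembers one action, the *incumbent*. One routine searches for a better action, and another tries to certify the incumbent. Three devices make this efficient.

1. The search earns an income, and may begin a test only if it holds a reserve proportional to the price of that test. Needlessly fine tests then cannot starve the useful ones.
2. The permitted error is divided among the precisions according to the work already done at each. The record of this work fits in one register.
3. A wrong incumbent can be certified only by wrongly dismissing *every* better action. This makes the errors of successive incumbents summable.

Several ingredients are borrowed. The separation of search from verification is due to Karnin [10]. An incumbent with a budget, challenged in rounds of growing length, appears in [2], and related challenges appear in [9]. Dividing the error in proportion to the $H_\nu$ is the idea of [3, 4]. The randomized counters are those of Morris [14].

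## III. THE COMPONENTS OF THE AUTOMATON

A *contest* compares a challenger $i$ with the incumbent $c$. It enters levels $k=1,2,\dots$ in turn until it ends. Its *work* is the sum of $4^k$ over the levels entered.

A *pair* consists of one trial of $i$ and one of $c$. Its score is the number of rewards of $i$ minus that of $c$, and has expectation $d_i-d_c$. Every test uses fresh pairs. By Hoeffding's inequality, the mean score of $n$ pairs deviates from its expectation by $\varepsilon$ or more in a given direction with probability at most
$$\exp(-n\varepsilon^2/2).\tag{3.1}$$

For $0<g\le1$, let $\kappa(g)$ be the least $k\ge1$ with $2^kg\ge2$. Thus $2^kg<4$ whenever $k\le\kappa(g)$. Write $\kappa=\kappa(h)$. Then
$$4^\kappa<16h^{-2},\qquad \sum_{k\le\kappa}4^k\big(1+\ln(k+1)\big)\le CF.\tag{3.2}$$

### III.1 The Profile

Let $M$ be the least power of two with $M\ge40r$. A *profile* is a sequence $n_1,n_2,\dots$ with values in $\{0,1,2,4,\dots,M\}$, initially zero. It is updated only when a contest ends. One number $U$ is then drawn uniformly from $[0,1]$, and the following is done for each level $k$ which the contest entered:

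- if $n_k=0$, it becomes $1$;
- otherwise, if $n_k<M$ and $U\le1/n_k$, it is doubled.

**Lemma 3.1** A profile is always nonincreasing. At most $2^{L+1}M$ profiles vanish beyond level $L$.

**Proof:** If level $k+1$ was entered, so was level $k$. If $n_{k+1}=n_k$, the two then change together, since they use the same $U$. If $n_{k+1}<n_k$, one update cannot take $n_{k+1}$ above $n_k$. Finally, there are $\binom{L+v-1}{L}\le2^{L+v-1}$ nonincreasing sequences of length $L$ with $v=\log_2M+2$ possible values. ∎

Let $K$ be the number of nonzero entries, and let $W=\sum_k4^kn_k$. An entry to level $k$ increases $n_k$ by at most one in expectation. Hence $\mathbf E[W]$ never exceeds the expected work of the contests so far. Define the weights
$$q_k=\frac13\Big(\frac{4^kn_k}{W}+\frac1{k(k+1)}\Big)\quad(k\le K),\qquad q_k=\frac1{3(k-K)(k-K+1)}\quad(k>K).$$
They are fixed during a contest, and they satisfy
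$$\sum_kq_k\le1,\qquad \frac1{3k(k+1)}\le q_k\le\frac12.\tag{3.3}$$
An entry to level $k$ is called *old* if $k\le K$, and *new* otherwise. Each level has at most one new entry in the life of a profile.

### III.2 The Dismissal Test

Each level begins with a dismissal test, which has a parameter $a\le1/2$. The test takes $\lceil2\cdot4^k\ln(1/(aq_k))\rceil$ pairs. If the mean score is at most $-2^{-k}$, the challenger is *dismissed* and the contest ends.

**Lemma 3.2** Condition on the past at the start of a contest and on its challenger $i$. Put $y=\max(d_c-d_i,0)$.

(i) If $d_i\ge d_c$, the challenger is dismissed with probability at most $a$.

(ii) Level $k$ is entered with probability at most $\exp(1-4^ky^2/16)$. This also holds conditionally on entry to any lower level.

**Proof:** By (3.1), a challenger with $d_i\ge d_c$ is dismissed at level $k$ with probability at most $aq_k$. So (i) follows from (3.3).

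Part (ii) is trivial unless $2^ky>4$. In that case, surviving level $k-1$ requires a deviation of at least $y/2$. That level uses at least $2\cdot4^{k-1}$ pairs, because $aq_{k-1}\le1/4$. Now apply (3.1). ∎

We next bound the cost of the weights. Define
$$m_k=\sum_{i\ne b}\exp(-4^kh_i^2/32),\qquad \Phi(B)=H\big(1+\mathrm{Ent}+\ln(1+B/H)\big).$$

**Lemma 3.3** For $B>0$ let $\varphi(x)=x\big(1+\ln(1+B/x)\big)$, with $\varphi(0)=0$. Then
$$\sum_k4^km_k\le CH,\qquad\sum_k\varphi(4^km_k)\le C\,\Phi(B).$$

**Proof:** We have $ze^{-z/32}\le C\min(z,1/z)$ for $z>0$. Taking $z=4^kh_i^2$ gives
$$4^km_k\le C\sum_\nu2^{-|k-\nu|}H_\nu ,$$
which proves the first claim.

The function $\varphi$ is increasing and concave, and hence subadditive. Also $\varphi(2^{-s}x)\le2^{-s}(1+s)\varphi(x)$ for $s\ge0$. Therefore $\sum_k\varphi(4^km_k)\le C\sum_\nu\varphi(H_\nu)$. The second claim follows from $1+B/H_\nu\le(H/H_\nu)(1+B/H)$. ∎

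**Lemma 3.4** Consider at most $M$ contests which share a profile, initially zero, and whose total expected work is at most $B$. Suppose that some entries to levels are marked. Suppose also that, given the past, the $u$th contest makes a marked entry to level $k$ with probability at most a fixed number $\pi_{uk}$, where $\sum_u\pi_{uk}\le Cm_k$. Then
$$\mathbf E\Big[\sum_{\text{marked old entries}}4^k\ln(1/q_k)\Big]\le C\,\Phi(B).$$

**Proof:** Fix $k$, and let $\mu=Cm_k$ be the assumed bound on $\sum_u\pi_{uk}$. For an old entry,
$$\ln\frac1{q_k}\le\ln\frac{3W}{4^kn_k}\le\frac{3W}B+\ln\Big(1+\frac B{4^k\mu}\Big)+\ln^+\frac\mu{n_k}.$$
We sum each term over the marked old entries to level $k$ and take expectations.

The value of $W$ is fixed before each contest and has mean at most $B$. So the first term contributes at most $3\mu$. The second contributes at most $\mu\ln(1+B/(4^k\mu))$.

While $n_k=2^s<M$, every entry doubles $n_k$ with probability $2^{-s}$. The expected number of entries made with $n_k=2^s$ is therefore at most $2^s$. This is also true for $2^s=M$, as there are at most $M$ contests. So the third term contributes at most
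$$\sum_{2^s<\mu}2^s\ln(\mu/2^s)\le C\mu.$$

After multiplication by $4^k$, the total is at most $C\varphi(4^km_k)$. Lemma 3.3 completes the proof. ∎

### III.3 The Promotion Test

The promotion test at level $k$ has a parameter $\ell\ge1$. Let $\Lambda$ be the least positive integer with $4^\Lambda\ge\ell$. The test has rounds $s=1,\dots,\Lambda$. Round $s$ takes $72\cdot4^{k+s}$ pairs, and is passed if their mean score is at least
$$\theta_s=2^{-k}\big(1+(2/3)^s\big).$$
The test stops at the first round which is not passed, and it *succeeds* if all are passed. Because the thresholds decrease, a challenger is borderline in at most one round.

**Lemma 3.5** Let $x=d_i-d_c$, and let $\sigma$ be the probability of success.

(i) The test takes at most $768\cdot4^k\ell$ iterations.

(ii) If $x\le0$, then $\sigma\le\exp(-36\ell-36\cdot4^kx^2)$.

(iii) If $x\ge2^{1-k}$, then $\sigma\ge3/4$.

(iv) Its expected length is at most $C4^k+1024\cdot4^k\ell\,\sigma\,\mathbf 1\{x>2^{-k}\}$.

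**Proof:** Part (i) follows from $4^\Lambda\le4\ell$. Part (ii) is (3.1) applied to the last round.

For $s\ge0$ put $\beta_s=(\theta_s+\theta_{s+1})/2$. These numbers decrease to $2^{-k}$. Both $\theta_s-\beta_s$ and $\beta_{s-1}-\theta_s$ are at least $2^{-k}(2/3)^s/6$. Let $\varepsilon_s=\exp(-(16/9)^s)$, and note that $\sum_{s\ge1}\varepsilon_s<1/4$.

Let $s_0$ be the least $s\ge0$ with $x>\beta_s$, or infinity if there is none. By (3.1), a round $s<s_0$ is passed with probability at most $\varepsilon_s$, and a round $s>s_0$ is failed with probability at most $\varepsilon_s$. If $x\ge2^{1-k}$ then $s_0=0$, which gives (iii).

The rounds $s\le s_0$ have expected total length at most $C4^k(1+\sum_s4^s\varepsilon_s)\le C4^k$. Later rounds exist only if $x>2^{-k}$. Once they are reached, the test succeeds with probability at least $3/4$. They are therefore reached with probability at most $4\sigma/3$, and (iv) follows from (i). ∎

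## IV. THE SEARCH AND CERTIFY AUTOMATON

### IV.1 The Algorithm

The search works in epochs $j=1,2,\dots$. Epoch $j$ holds $N=40r$ contests and receives $B_j=N2^j$ iterations. Within this epoch, for $4^k\le B_j$, put
$$\ell_k=1+\ln(k+1)+\ln j+\ln(B_j/4^k),\qquad\gamma_k=800\cdot4^k\ell_k .$$
For larger $k$ put $\gamma_k=\infty$. We call $\gamma_k$ the *price* of level $k$.

```
ALGORITHM SC
Parameters
    δ : the permitted probability of error.
    c : the incumbent, initially action 1.
Method
    Give the odd iterations to SEARCH and the even ones to CERTIFY.
    Each routine has its own profile and uses only its own responses.
    Whenever SEARCH changes c, start CERTIFY afresh.

    SEARCH
      For j = 1, 2, ... Do
        Set the balance and the profile to zero.
        Repeat N times
          Step 1: Add 2^j to the balance. Draw a challenger i ≠ c
                  uniformly. Set k = 1.
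          Step 2: While i is neither dismissed nor promoted,
                  and the balance is at least 3γ_k, Do
                    Run the dismissal test at level k with a = 1/2.
                    If i survives, run the promotion test with ℓ = ℓ_k.
                    If that test succeeds, promote i: set c = i.
                    Deduct the iterations used from the balance.
                    Increase k by one.
                  EndWhile
          Step 3: Update the profile.
        EndRepeat
        Choose c, ignoring the responses, until the epoch has
        used B_j iterations.
      EndFor

    CERTIFY
      Set the profile to zero.
      For each i ≠ c Do
        Run dismissal tests at levels 1, 2, ... with a = δ/2
        until i is dismissed. Then update the profile.
      EndFor
      Halt and name c.
END ALGORITHM SC
```

By (3.3), a dismissal test of SEARCH takes at most $8\cdot4^k\ell_k$ iterations. With Lemma 3.5(i), this shows that level $k$ costs at most $\gamma_k$. So the balance never becomes negative, and the contests of epoch $j$ use at most $B_j$ iterations. In particular, their work is at most $B_j$.

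For two levels of finite price, $\ell_k-\ell_{k+1}\le\ln4\le\ell_{k+1}$. Hence
$$\gamma_{k+1}\ge2\gamma_k.\tag{4.1}$$

SEARCH does not depend on CERTIFY, and in the analysis we let it run forever. A *tenure* is a maximal period with the same incumbent. A promotion is a *mistake* if $d_i\le d_c$.

### IV.2 Properties of the Two Routines

**Lemma 4.1** If the incumbent is $b$, an uninterrupted run of CERTIFY has expected length at most $C(H\ln(1/\delta)+F)$.

**Proof:** By Lemma 3.2(ii), the contest with $i$ enters level $k$ with conditional probability at most $e\exp(-4^kh_i^2/16)$. So every contest ends, and by Lemma 3.3 the expected work is at most $CH$.

A test at level $k$ takes at most $C4^k(\ln(1/\delta)+\ln(1/q_k))$ iterations. The first summand contributes $CH\ln(1/\delta)$ in all. For the second, mark every entry and apply Lemma 3.4 with $B=CH$. The old entries contribute at most $CF$. By (3.2) and (3.3), so do the new entries with $k\le\kappa$.

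For a new entry with $k>\kappa$,
$$\ln(1/q_k)\le\ln3+2\ln(k-\kappa+1)+2\ln(\kappa+1)\,\mathbf 1\{K<\kappa\}.$$
Here $k-\kappa+1\le2^kh_i$ for every $i\ne b$. So the first two terms contribute at most
$$C\sum_{i\ne b}\sum_k4^k(2^kh_i)\exp(-4^kh_i^2/16)\le CH.$$

At most one contest starts with $K<\kappa$ and enters level $\kappa$. Given that it does so, Lemma 3.2(ii) bounds its expected further work by $Ch^{-2}$. The last term therefore contributes at most $Ch^{-2}\ln(\kappa+1)\le CF$. ∎

**Lemma 4.2** Given the past at the start of epoch $j$, the expected number of mistakes in that epoch is at most $1/(100j^2)$. The expected number of mistakes which remove $b$ is at most $(B_jh^2)^{-2}$.

**Proof:** Write $B=B_j$. The epoch contains at most $B/4^k$ promotion tests at level $k$, and none if $4^k>B$. By Lemma 3.5(ii), each produces a mistake with conditional probability at most $e^{-36}j^{-2}(4^k/B)^4$. Summing over the tests gives the first claim.

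If the incumbent is $b$, this probability has the additional factor $\exp(-36\cdot4^kh^2)\le(4^kh^2)^{-2}$. The sum is then at most $e^{-36}(Bh^2)^{-2}\sum_{4^k\le B}4^k/B$, which gives the second claim. ∎

The next lemma is the heart of the proof.

**Lemma 4.3** There is an absolute constant $\lambda_0\ge16$ with the following property. If $B_j\ge\lambda_0F$, then, whatever the past, epoch $j$ ends with incumbent $b$ with probability at least $3/4$.

**Proof:** Write $B=B_j=\lambda F$, where $\lambda\ge16$. By (3.2), $4^\kappa\le B$. We have
$$4^\kappa\ln(B/4^\kappa)\le16F\ln\lambda+F,\qquad \ln j\le2\ln(B/4^\kappa)+2\ln(\kappa+1),$$
the latter because $j\le\log_2(B/4^\kappa)+2\kappa$. Also $H\ln(1+\lambda F/H)\le F\ln\lambda+F$. It follows that
$$\gamma_\kappa+\Phi(B)\le CF(1+\ln\lambda).\tag{4.2}$$

Call a contest *live* if, at its start, the incumbent is not $b$ and the epoch has had no mistake. The live contests form an initial segment of the epoch.

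In the $u$th live contest, let $g_u$ be the gap of the incumbent. The numbers $g_u$ are nonincreasing and at least $h$. Call the levels $k\le\kappa(g_u)$ *coarse*, and let $S_u$ be the number of iterations which the contest spends on them. Sums over $u$ below run over the live contests.

*(a) The coarse levels are cheap.* Mark the coarse entries of live contests. Let $k$ be coarse, let $i\ne b$ be the challenger, and put $z=2^kh_i$. Since $2^kg_u<4$, we have $2^k(d_c-d_i)\ge z-4$. Moreover, $\max(z-4,0)^2\ge z^2/2-16$. By Lemma 3.2(ii), level $k$ is entered with probability at most $\exp(2-4^kh_i^2/32)$.

For $i=b$, the same bound holds trivially with $h$ in place of $h_i$, because $2^kh<4$. Averaging over the challenger, a contest makes a marked entry to level $k$ with conditional probability at most $4e^2m_k/r$. There are $40r$ contests, so Lemma 3.4 applies.

The dismissal tests of the marked old entries therefore cost at most $C\Phi(B)$ in expectation. Those of the marked new entries cost at most $CF$, by (3.2) and (3.3).

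For the promotion tests we use Lemma 3.5(iv). Its first term contributes at most $C\sum_k4^km_k\le CH$. Its second term amounts to a charge of at most $2\gamma_k$ for each promotion at a coarse level $k$ which reduces the incumbent's gap by more than $2^{-k}$. Before such a promotion the gap is less than $4\cdot2^{-k}$, so there are at most four of them for each $k$. By (4.1), these charges total at most $16\gamma_\kappa$. Thus (4.2) gives
$$\mathbf E\Big[\sum_uS_u\Big]\le CF(1+\ln\lambda).\tag{4.3}$$

*(b) The balance is usually adequate.* Let $Y_u$ be the balance after Step 1 of contest $u$. Put
$$R_u=4\gamma_{\kappa(g_u)},\qquad X_u=\max(R_u-Y_u,0).$$
The numbers $R_u$ are nondecreasing and at most $4\gamma_\kappa$. Call a live contest *poor* if $X_u>0$.

After a level $k$ which is not coarse, the balance is at least $2\gamma_k$, and this is at least $R_u$ by (4.1). So contest $u$ ends with a balance of at least
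$$\min(Y_u-S_u,\,R_u)\ge R_u-X_u-S_u.$$
The next contest adds $2^j$ to it. Consequently, if contest $u+1$ is live,
$$X_{u+1}\le X_u+S_u+(R_{u+1}-R_u)-2^j\,\mathbf 1\{\text{contest }u+1\text{ is poor}\}.$$
This includes $u=0$ if we set $X_0=S_0=R_0=0$.

On summing, the number of poor contests is at most $2^{-j}(4\gamma_\kappa+\sum_uS_u)$. Since $2^j=\lambda F/N$, (4.2) and (4.3) bound its expectation by $CN(1+\ln\lambda)/\lambda$. Choose $\lambda_0$ so that this is at most $N/10$ for all $\lambda\ge\lambda_0$.

*(c) An adequate balance suffices.* Consider a live contest which is not poor. By (4.1), the levels below $\kappa(g_u)$ together cost at most $\gamma_{\kappa(g_u)}$. So the balance permits entry to every coarse level.

The challenger is $b$ with probability at least $1/r$. It is then dismissed with probability at most $1/2$, by Lemma 3.2(i). It fails a promotion test at level $\kappa(g_u)$ with probability at most $1/4$, by Lemma 3.5(iii). Hence $b$ is promoted with conditional probability at least $1/(4r)$. No contest after that is live. The expected number of live contests which are not poor is therefore at most $4r=N/10$.

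By (b), (c) and Markov's inequality, all $N$ contests are live with probability at most $1/5$. By Lemma 4.2, a mistake occurs with probability at most $1/100$. If neither event happens, the epoch ends with incumbent $b$. ∎

### IV.3 Proof of Convergence

**Theorem 4.1** Let $r\ge2$ and $0<\delta\le1/4$. In every environment, Algorithm SC is $\delta$-accurate and
$$\mathbf E[T]\le C\Big(H\big(\ln(1/\delta)+\mathrm{Ent}\big)+h^{-2}\ln\ln(16/h)\Big).$$
At most $(rt)^C$ states can be reached in its first $t$ iterations.

**Proof:** Let $Q$ be the number of mistakes in the whole run of SEARCH. By Lemma 4.2, $\mathbf E[Q]\le1/50$.

*Accuracy.* For $c\ne b$, let $\rho(c)\ge1$ be the number of actions $i\ne c$ with $d_i\ge d_c$. To halt during a tenure of $c$, CERTIFY must dismiss all of them. Apply Lemma 3.2(i) to each in turn. Given the past at the start of the tenure, this event has probability at most $(\delta/2)^{\rho(c)}$.

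A promotion which is not a mistake strictly decreases $\rho$. So each value of $\rho$ occurs in at most $1+Q$ tenures. The probability of error is thus at most
$$(1+\mathbf E[Q])\sum_{\rho\ge1}(\delta/2)^\rho\le\delta.$$

*Time.* The time $T$ is twice the number of iterations given to CERTIFY. The action $b$ has at most $1+Q$ tenures, and each starts a fresh run. By Lemma 4.1, CERTIFY spends at most $C(H\ln(1/\delta)+F)$ iterations in these tenures, in expectation.

Its remaining iterations number at most $\sum_jB_j\mathbf 1\{A_j\}$, where $A_j$ is the event that the incumbent differs from $b$ at some moment of epoch $j$. Let $j_0$ be the first epoch with $B_j\ge\lambda_0F$. Since $B_1=80r\le CF$, we have $\sum_{j\le j_0}B_j\le CF$.

Let $x_s$ be the probability that epoch $j_0+s$ starts with an incumbent other than $b$. Since $B_{j_0+s}h^2\ge2^s$, Lemma 4.2 shows that this epoch removes $b$ with probability at most $4^{-s}$. Lemma 4.3 then gives
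$$x_{s+1}\le x_s/4+4^{-s},$$
and so $x_s\le(4s+1)4^{-s}$. Therefore
$$\sum_{s\ge0}B_{j_0+s}\mathbf{Pr}\{A_{j_0+s}\}\le B_{j_0}\sum_{s\ge0}(4s+2)2^{-s}\le CF.$$
This proves the bound on $\mathbf E[T]$, and in particular that $T$ is finite with probability one.

*Memory.* The state consists of two profiles and a fixed number of integers. These integers record the incumbent, the challengers, the epoch, the contest, the balance, the time used in the epoch, and the position and running score within each current test. The weights, prices and test lengths are functions of this state.

An epoch begun by time $t$ has $B_j\le80r+t$, so every integer is $O(rt)$ in absolute value. A completed level $k$ takes at least $4^k$ iterations. Hence both profiles vanish beyond level $\log_4t$, and by Lemma 3.1 each has $O(r\sqrt t)$ possible values. ∎

## V. FURTHER RESULTS AND DISCUSSIONS

### V.1 Finite Automata

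We now suppose that $h\ge h_0$ for a known $h_0\le1/2$. Let $Z^*$ be the least number of states of an automaton which is $\delta$-accurate in all such environments, with no restriction on its time.

**Theorem 5.1** (i) There is an automaton with at most $\big(rh_0^{-1}\ln(1/\delta)\big)^C$ states which, in every environment with $h\ge h_0$, is $\delta$-accurate and obeys the time bound of Theorem 4.1.

(ii) $Z^*\ge\max\{r,\ \ln(1/\delta)/(16h_0)\}$.

Consequently, the automaton in (i) has at most $(Z^*)^C$ states.

**Proof:** (i) Use Algorithm SC with $\delta/2$ in place of $\delta$. In all these environments its mean time is at most
$$t^*=\big\lceil Crh_0^{-2}\big(\ln(1/\delta)+\ln r+\ln\ln(16/h_0)\big)\big\rceil.$$
Add a clock, and restart the algorithm whenever a run has lasted $2t^*$ iterations without halting. By Markov's inequality, the expected number of runs is at most two. So the error probability and the mean time are at most doubled. The number of states is at most $(2rt^*)^C$.

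(ii) The argument is of the kind introduced by Cover and Hellman [5]. Each action needs its own halting state, so $Z^*\ge r$.

Let $\mathbf D$ give action 1 the reward probability $(1+h_0)/2$ and all other actions $(1-h_0)/2$. Let $\mathbf D'$ interchange actions 1 and 2. In each environment the states form a Markov chain. Corresponding transition probabilities differ by a factor of at most $\omega=(1+h_0)/(1-h_0)$. Delete the unreachable states, which are the same for both chains.

We use the following formula [7, Chapter 6, Lemma 3.3]. A *forest* assigns a successor to every non-halting state without creating a cycle, and its weight is the product of the corresponding transition probabilities. The probability of halting in a given set is the total weight of the forests in which the initial state leads to that set, divided by the total weight of all forests.

With $Z$ states, each weight changes by a factor of at most $\omega^Z$ between the two chains. Comparing the probabilities of naming action 1 gives $\delta\ge\omega^{-2Z}(1-\delta)$. Since $\ln\omega\le4h_0$ and $(1-\delta)/\delta\ge\delta^{-1/2}$, part (ii) follows.

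Finally, $rh_0^{-1}\ln(1/\delta)\le16(Z^*)^2\le(Z^*)^6$. ∎

### V.2 The Leading Constant

The gains reported for estimator algorithms in simulations are constant factors, about which Theorem 4.1 says nothing. We now show that, as $\delta\to0$, the estimate vector does not buy even a constant factor.

Let kl denote the relative entropy of two Bernoulli laws. For $y,z>0$ put
$$I(y,z;u,v)=\inf_{0\le u'\le v'\le1}\big(y\,\mathrm{kl}(u,u')+z\,\mathrm{kl}(v,v')\big).$$
This is zero if $u\le v$. Otherwise it is positive and is attained at $u'=v'=(yu+zv)/(y+z)$. It is continuous, homogeneous of degree one in $(y,z)$, nondecreasing in $y,z,u$, and nonincreasing in $v$. Define
$$T^*(\mathbf D)=\inf\Big\{\sum_iy_i:\ I(y_b,y_i;d_b,d_i)\ge1\text{ for all }i\ne b\Big\}.$$
By [8, Theorem 1 and Lemma 3], an algorithm which is $\delta$-accurate in all environments has $\mathbf E[T]\ge T^*(\mathbf D)\,\mathrm{kl}(\delta,1-\delta)$ for every $\mathbf D\in(0,1)^r$, whatever its memory. Note that $\mathrm{kl}(\delta,1-\delta)\sim\ln(1/\delta)$.

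**Theorem 5.2** For each $r$ and $\delta$ there is an automaton which is $\delta$-accurate in every environment and can reach at most $(rt\ln(1/\delta))^C$ states in $t$ iterations. For each fixed $\mathbf D\in(0,1)^r$, these automata satisfy
$$\lim_{\delta\to0}\mathbf E[T]/\ln(1/\delta)=T^*(\mathbf D).$$

**Proof:** Let $p_0\ge2$ be the least integer with
$$\sum_{p\ge p_0}p^2(p^{11}+1)^2\exp(-p^{10})\le\delta.$$
Then $p_0^{10}\sim\ln(1/\delta)$. The automaton works in rounds $p=p_0,p_0+1,\dots$. In round $p$, let $\Gamma=\{1/p,2/p,\dots,p\}$. A *rough estimate* is the fraction of rewards in $p^4$ fresh trials. The last two arguments of $I$ are clipped to $[0,1]$.

*Step 1.* Roughly estimate each action in turn. Keep only the leader $c$ and its estimate $\hat u$.

*Step 2.* For each $y\in\Gamma$, accumulate the sum $y+\sum_{i\ne c}z_i(y)$. Here $z_i(y)$ is the least $z\in\Gamma$ with $I(y,z;\hat u-2/p,\hat v+2/p)\ge1$, where $\hat v$ is a fresh rough estimate of $d_i$. It is infinite if there is no such $z$. Keep only a value $y$ with the least sum.

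*Step 3.* Choose $c$ exactly $yp^{10}$ times, and let $u$ be its fraction of rewards. Then take each $i\ne c$ in turn. After $zp^{10}$ trials of $i$, for $z\in\Gamma$, let $v$ be its fraction of rewards, and dismiss $i$ as soon as $I(y,z;u,v)\ge1$. If every $i$ is dismissed, halt and name $c$. Otherwise begin the next round.

The state consists of a fixed number of integers, each polynomially bounded in $r$ and $p\le p_0+t$. This gives the bound on memory.

Suppose $c\ne b$, and condition on Steps 1 and 2. For a given $z$, the actions $c$ and $b$ produce a given pair $(u,v)$ with probability at most
$$\exp\big(-p^{10}[\,y\,\mathrm{kl}(u,d_c)+z\,\mathrm{kl}(v,d_b)\,]\big)\le\exp\big(-p^{10}I(y,z;u,v)\big).$$
There are $p^2$ values of $z$, and at most $(p^{11}+1)^2$ pairs for each. The choice of $p_0$ thus bounds the total probability of dismissing $b$ by $\delta$.

Call a round *good* if all its fractions of rewards are within $1/p$ of their expectations. By Hoeffding's inequality, a round is bad with probability at most $6rp^2e^{-2p^2}$.

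Fix $\varepsilon>0$. Choose $(y_i)$ with sum less than $T^*+\varepsilon$ which satisfies the defining constraints strictly. In a good round with $p$ large, $c=b$. Rounding the $y_i$ up to $\Gamma$ and using continuity, we see that the least sum in Step 2 is at most $T^*+2\varepsilon$.

In such a round, Step 3 has $u\ge\hat u-2/p$ and $v\le\hat v+2/p$. So each $i$ is dismissed no later than at $z=z_i(y)$. The round therefore halts within $(T^*+2\varepsilon)p^{10}+2rp^6$ iterations. In particular, the automaton halts with probability one in every environment.

No round is longer than $3rp^{11}$. For small $\delta$ we thus have
$$\mathbf E[T]\le(T^*+2\varepsilon)p_0^{10}+2rp_0^6+\sum_{p\ge p_0}6rp^2e^{-2p^2}\cdot6r(p+1)^{11}.$$
The last sum tends to zero with $\delta$. Since $\varepsilon$ was arbitrary, the lower bound of [8] completes the proof. ∎

### V.3 Other Environments

If the responses lie in $[0,1]$, a coin toss converts each into a binary response with the same mean. So Theorem 4.1 and Theorem 5.1(i) extend to Q- and S-environments.

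For unit-variance Gaussian responses with means in $[0,1]$, count a response above $1/2$ as a reward. This multiplies every gap by a factor between $1/4$ and $1/2$. By the subadditivity used in Lemma 3.3, $H$ and $F$ change by at most constant factors. Algorithm SC thus attains the bound of the gap-entropy conjecture in its original setting, while looking at only one bit of each response.

The same conversion carries any Gaussian lower bound over to environments with all $d_i\in[1/3,2/3]$. We have not reproved the lower bound of [1]. Granting it, in these environments unlimited memory can improve on Theorem 4.1 only by a constant factor and by the term $h^{-2}\ln\ln(16/h)$, on average over labellings.

## VI. CONCLUSION

An automaton need not remember anything about most of its actions in order to converge quickly. One incumbent, a few counters and two compressed records of past work suffice for the gap-entropy bound. When a lower bound on the gap is known, the automaton can be made finite, and speed then costs only a constant factor in the number of bits.

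These results are theoretical. The constants are large, and we make no claim about performance on the small benchmark environments of [12]. Theorems 4.1 and 5.2 use different automata, and we have not shown that one automaton has both guarantees. The least possible exponent in Theorem 5.1 also remains to be determined.
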